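\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\begin{document}

\begin{center}
{\large The augmented fractional Dickey-Fuller test at every order of integration: limit laws, sign reversals and uniform size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{description}
\item[Abstract] Bensalma and Bentarzi test $d\geq d_0$ against $d<d_0$ by a Dickey-Fuller regression on $(1-L)^{d_0-1}y_t$. Their limit theorem covers independent errors, no lags and a fixed $d\geq d_0-1$. We obtain the exact rates and limit laws for linear short-memory errors, any number $k=o(n^{1/2})$ of lags and every real $d$, which may drift with the sample size $n$. The augmented test is consistent against all $d<d_0$. However, $d=d_0$ is no longer its least favorable case. When $k\rightarrow\infty$ and $d-d_0$ is positive and not an integer, the $t$-ratio diverges with the sign of $\sin\pi(d-d_0)$, and one lag is already enough for the size to tend to one. We give a simple correction whose size over the whole half-line $d\geq d_0$ tends to the nominal level. We also approximate its power function uniformly: the power tends to one exactly when $(d_0-d)\log n\rightarrow\infty$.
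\end{description}

\section{Introduction}

The $ARFIMA$ models of Granger and Joyeux \cite{GJ} and Hosking \cite{Ho} allow the order of integration $d$ of a series to be any real number. Stationarity and mean reversion then become inequalities on $d$, so that one-sided composite hypotheses arise naturally. Tests built around a point null were developed by Robinson \cite{Ro}, Tanaka \cite{Ta} and Dolado, Gonzalo and Mayoral \cite{DGM}. Bensalma and Bentarzi \cite{BB} (henceforth $BB$) observed that the composite null $d\geq d_0$ can be tested with the tables of Dickey and Fuller \cite{DF}, after filtering the data by $(1-L)^{d_0-1}$.

The behavior of the Dickey-Fuller regression without lags under fractional integration goes back to Sowell \cite{So}. It was extended to dependent errors by Wang, Lin and Gulati \cite{WLG}, among others. Half-integer orders were studied by Liu \cite{Li} and by Duffy and Kasparis \cite{DK}. Chan and Terrin \cite{CT} treated unstable autoregressions of fixed order with long-memory errors.

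In practice the regression is augmented by $k$ lags, with $k$ growing with $n$, as in Said and Dickey \cite{SD}. Its limit is known under a unit root for $k=o(n^{1/2})$ (Chang and Park \cite{CP}) and under short-memory stationary alternatives (Paparoditis and Politis \cite{PP}). Less is known for fractional orders. Hassler and Wolters \cite{HW} found that the power falls sharply as lags are added, and Kr\"amer \cite{Kr} showed that the test remains consistent if $k$ does not grow too fast. With additional integer unit roots the $t$-ratio has a different limit law, and the test can over-reject (Dickey and Pantula \cite{DP}; Haldrup and Lildholdt \cite{HL}). We know of no limit law for a fractional order and a growing number of lags.

This paper supplies these laws and draws their consequences for the $BB$ test.
\begin{description}
\item[1] We find the rate and the limit of the estimator and of its $t$-ratio for every convergent sequence of values of $d-d_0$, integers and half-integers included. The number of lags is fixed or grows as $o(n^{1/2})$, and four moments suffice.
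\item[2] We show that the sign of the limit is not random when $d-d_0$ is not an integer, and that it alternates as $d$ increases. The augmented test therefore rejects whole intervals of true null values with probability tending to one.
\item[3] We correct the test and prove that its size over $[d_0,\infty)$ tends to the nominal level. Without lags, this proves in asymptotic form the least favorable case property asserted by $BB$.
\item[4] We obtain the local power function, on the scale $1/\log(n/(k+1))$.
\end{description}

Section 2 recalls the $BB$ approach. Section 3 states the limit theorem, Section 4 deals with power and size, and Section 5 concludes. The longer proofs are in two appendices.

\section{Fractional Dickey-Fuller testing: the $BB$ approach}

\subsection{The model, the hypotheses and the regression}

Let $\Delta=1-L$ and $(1-z)^{-a}=\sum_{l\geq0}\pi_l(a)z^l$. The data are generated by
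\begin{equation}
y_t=\Delta^{-d}v_t=\sum_{l=0}^{t-1}\pi_l(d)v_{t-l},\qquad v_t=\sum_{j\geq0}\psi_ju_{t-j},\qquad t\geq1. \tag{2.1}
\end{equation}
Every filter written with $L$ or $\Delta$ acts on series that are set to zero for $t\leq0$. This is the type II definition (Marinucci and Robinson \cite{MR}). It makes sense for all real $d$. It is also how $BB$ generate their series, and we read their model in this way. The following is assumed throughout.

\medskip\noindent\textbf{Assumption.} The $u_t$, $t\in\mathbb Z$, are i.i.d.\ with $Eu_t=0$, $Eu_t^2=1$ and $Eu_t^4<\infty$. The function $\psi(z)=\sum\psi_jz^j$ satisfies $\psi_0=1$, $\sum j|\psi_j|<\infty$ and $\psi(z)\neq0$ for $|z|\leq1$.\medskip

This covers the $ARFIMA$ models with a causal and invertible $ARMA$ part, and it implies $\psi(1)>0$. The unit variance is no restriction, since the statistics are scale invariant. To test
\begin{equation}
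H_0:d\geq d_0\quad\text{against}\quad H_1:d<d_0, \tag{2.2}
\end{equation}
put $x_t=\Delta^{d_0-1}y_t$ and fit by least squares
\begin{equation}
\Delta x_t=\rho x_{t-1}+\sum_{j=1}^{k}a_j\Delta x_{t-j}+\varepsilon_t,\qquad t=t_0,\dots,n. \tag{2.3}
\end{equation}
Any non-random $t_0$ with $1\leq t_0\leq k+2$ is allowed. We write $\widehat\rho_n$ for the estimator, $n\widehat\sigma^2$ for the residual sum of squares and $T_{n,k}$ for the $t$-ratio of $\widehat\rho_n$.

\subsection{Asymptotic properties without lags}

The main theorem of $BB$ concerns $\psi=1$, $k=0$ and a fixed $\delta=d-d_0\geq-1$. It gives the Dickey-Fuller limits at $\delta=0$ and a positive limit for $n\widehat\rho_n$ when $\delta>0$. It also states that $T_{n,0}$ diverges with the sign of $\delta$ when $\delta\neq0$, and bounds the rates. The number of moments it requires is unbounded as $\delta\downarrow-\frac12$.

$BB$ conclude that the rejection probability over $H_0$ is largest at $d=d_0$, and they suggest adding lags, as in (2.3), when the errors are autocorrelated. Two questions remain. Limits for fixed $d$ do not control a supremum over $d\geq d_0$, particularly since they are discontinuous at $d_0$. Also, the sign of the divergence need not survive the addition of lags.

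\section{Fractional Dickey-Fuller testing: the augmented regression}

\subsection{Normalizations and limit variables}

Let $d$ depend on $n$, and suppose that
\begin{equation}
\delta_n=d-d_0\rightarrow\delta\in\mathbb R,\qquad k\text{ is fixed, or }k\rightarrow\infty\text{ and }k^2/n\rightarrow0. \tag{3.1}
\end{equation}
For large $n$ the integer $m=\min\{k,\max(-1,\lfloor\delta+\frac12\rfloor)\}$ is constant. Put
\[
\theta_n=\delta_n-m,\qquad\theta=\delta-m,\qquad q=k-m,\qquad h=q+1,\qquad N=n/h .
\]
Thus $\eta=\Delta^{m+1}x=\Delta^{-\theta_n}v$ is integrated of order $\theta_n$.

When $\theta<\frac12$, let $F(z)=\psi(z)(1-z)^{-\theta_n}$ and, for a polynomial $P$,
\[
|P|_F^2=\frac1{2\pi}\int_{-\pi}^{\pi}|P(e^{i\lambda})F(e^{i\lambda})|^2d\lambda .
\]
Let $\phi_j$ minimize $|P|_F$ subject to $\deg P\leq j$ and $P(0)=1$. This is the prediction error filter of order $j$ for the stationary version of $\eta$. Define
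\[
\sigma_j=|\phi_j|_F,\qquad\gamma_j=\frac{\phi_j(1)}{\sigma_j},\qquad\tau_n=\psi(1)\gamma_qn^{\theta_n},\qquad R_n=\frac{\psi(1)}{\sigma_q}\,n^{1+\delta_n}\widehat\rho_n .
\]
Lemma \ref{poly} in Appendix 1 shows that $\sigma_q\asymp1$ and $\tau_n\asymp N^{\theta_n}$, and that
\begin{equation}
\sigma_q\rightarrow1,\qquad\tau_n\sim\frac{\Gamma(1-\theta)}{\Gamma(1-2\theta)}\Big(\frac nk\Big)^{\theta_n}\qquad\text{if }k\rightarrow\infty. \tag{3.2}
\end{equation}
When $\delta$ is a half-integer we also need
\[
\ell_n=\frac1\pi\int_{1/N}^1r^{2(\delta_n-\delta)-1}dr,
\]
which equals $\pi^{-1}\log N$ if $\delta_n=\delta$.

Let $W$ be a standard Brownian motion and, for $a>\frac12$, let
\[
W_a(r)=\frac1{\Gamma(a)}\int_0^r(r-s)^{a-1}dW(s).
\]
For integers $0\leq i<\delta+\frac12$ put $X_i=W_{1+\delta-i}$, which is the $i$th derivative of $X_0$. For an integer $0\leq p<\delta+\frac12$ define
\[
H_p=\Big(\int_0^1X_iX_j\,dr\Big)_{i,j=0}^p,\qquad B_p=\Big(\int_0^1X_i\,dX_j\Big)_{i,j=0}^p .
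\]
Here $dX_j=X_{j+1}dr$ for $j<p$, and the last column of $B_p$ is defined by integration by parts, that is, by
\begin{equation}
B_p+B_p'=\big(X_i(1)X_j(1)\big)_{i,j=0}^p. \tag{3.3}
\end{equation}
With the convention $\det B_{-1}=1$, put
\[
U_p=\frac{\det B_p}{\det H_p},\qquad V_p=\frac{\det B_{p-1}}{2\det H_p},\qquad D_p=(H_p^{-1})_{00}.
\]

\begin{lemma}\label{sign}
Almost surely, $H_p$ is invertible and $U_p$, $V_p$, $D_p$ are strictly positive.
\end{lemma}

\begin{proof}
By (3.3) the symmetric part of $B_p$ is positive semidefinite. So its real eigenvalues are nonnegative, and $\det B_p\geq0$. Let $a=1+\delta$. Gaussian regression on $W(1)$ gives
\[
X_i(r)=\widetilde X_i(r)+W(1)\,r^{a-i}/\Gamma(a-i+1),
\]
where the processes $\widetilde X_i$ are jointly independent of $W(1)$. Given these processes, $\det B_p$ is a polynomial in $W(1)$. Its coefficient of degree $2p+2$ is
\[
\det\Big(\frac1{(2a-i-j)\Gamma(a-i+1)\Gamma(a-j)}\Big)_{i,j=0}^p,
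\]
a nonzero multiple of a Cauchy determinant, hence nonzero. Thus $\det B_p>0$ almost surely. The same argument applies to the Gram matrix $H_p$, with the Cauchy matrix $(1/(2a+1-i-j))$.
\end{proof}

\subsection{Asymptotics under the null and the alternative}

\begin{theorem}\label{main}
Let $y_t$ be generated by (2.1), let regression (2.3) be fitted, and assume (3.1). Exactly one of the following cases applies.
\begin{enumerate}
\item If $\delta<-\frac12$, so that $m=-1$, then
\begin{equation}
\frac{\widehat\rho_n}{\phi_q(1)}\pto-1,\qquad\Big(\frac{\gamma_0^2+\dots+\gamma_{q-1}^2}{n\gamma_q^2}\Big)^{1/2}T_{n,k}\pto-1. \tag{3.4}
\end{equation}
The factor in front of $T_{n,k}$ is of exact order $N^{-1/2}$. If $k\rightarrow\infty$, then $(k/n)^{1/2}T_{n,k}\pto-(-1-2\delta)^{1/2}$.

\item If $m\geq0$ and $|\theta|<\frac12$, then along any subsequence on which $\tau_n^2/(1+\tau_n^2)\rightarrow\omega$,
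\begin{equation}
\frac{(R_n,\;T_{n,k})}{\tau_n+\tau_n^{-1}}\Rightarrow(-1)^m\{\omega U_m-(1-\omega)V_m\}\,\big(1,\;D_m^{-1/2}\big). \tag{3.5}
\end{equation}
Here $\tau_n+\tau_n^{-1}\asymp N^{|\theta_n|}$. Along the full sequence, $\omega=1$ if $\theta>0$ and $\omega=0$ if $\theta<0$.

\item If $m\geq0$ and $\theta=-\frac12$, then
\begin{align}
2\tau_n\big(\ell_nR_n,\;\ell_n^{1/2}T_{n,k}\big)&\pto(-1,-1)&&\text{if }m=0, \tag{3.6}\\
2\tau_n\ell_n(R_n,\;T_{n,k})&\Rightarrow(-1)^{m-1}U_{m-1}\big(1,\;D_{m-1}^{-1/2}\big)&&\text{if }m\geq1. \tag{3.7}
\end{align}

\item If $\theta\geq\frac12$, so that $k$ is fixed and $m=k$, then $n^{k+1}\widehat\rho_n\Rightarrow(-1)^kU_k$, jointly with
\begin{align}
(\ell_n/n)^{1/2}T_{n,k}&\Rightarrow(-1)^kU_kD_k^{-1/2}&&\text{if }\theta=\tfrac12, \tag{3.8}\\
n^{-1/2}T_{n,k}&\Rightarrow(-1)^kU_k\Big(\frac{\det H_k}{D_k\det H_{k+1}}\Big)^{1/2}&&\text{if }\theta>\tfrac12. \tag{3.9}
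\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix 1.
\end{proof}

\begin{remark}
The setting of $BB$ is $k=0$, $\psi=1$ and $\delta_n=\delta\geq-1$. Two of their rates are sharpened. At $\delta=-\frac12$ we have $\sigma_0^2=4/\pi$, so $(\log n/n)^{1/2}T_{n,0}\pto-1$, where they give $O_p((n\log n)^{1/2})$. At $\delta=\frac12$ the exact order is also $(n/\log n)^{1/2}$, where they give $O_p(n^{1/2})$. For $\delta_n=0$, (3.5) reduces to the limits of Phillips \cite{Ph} if $k=0$ and of \cite{SD,CP} if $k\rightarrow\infty$. The case $\delta_n=-1$, $k\rightarrow\infty$ is the one studied in \cite{PP}.
\end{remark}

\begin{example}
Fix $-\frac12<\delta<0$ and let $k\rightarrow\infty$. Then
\[
\Big(\frac kn\Big)^{|\delta|}T_{n,k}\Rightarrow-\frac{\Gamma(1-2\delta)}{2\Gamma(1-\delta)}\Big(\int_0^1W_{1+\delta}^2\Big)^{-1/2}.
\]
The limit does not involve $\psi$. The lags replace $n$ by $n/k$ in Sowell's rate, which quantifies the loss of power discussed in \cite{HW,Kr}.
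\end{example}

\begin{example}
Fix $1<\delta<\frac32$, so that $H_0$ is true, and let $k\geq1$. Then
\[
\frac{T_{n,k}}{\tau_n}\Rightarrow-\frac{\big\{\int_0^1X_1^2-\frac12X_0(1)X_1(1)\big\}^2}{\big\{\det H_1\int_0^1X_1^2\big\}^{1/2}} .
\]
The $t$-ratio tends to $-\infty$ at the rate $(n/k)^{\delta-1}$. Without lags it tends to $+\infty$.
\end{example}

\section{Power and size of the augmented test}

\subsection{The least favorable case}

Fix $0<\alpha\leq\frac12$ and let $c_\alpha<0$ be the $\alpha$-quantile of the limiting Dickey-Fuller $t$ distribution. The augmented test is $\Psi_n=1\{T_{n,k}<c_\alpha\}$. By convention a test does not reject when one of its statistics is undefined.

\begin{corollary}\label{alt}
Assume (3.1). If $\delta<0$, then $T_{n,k}\pto-\infty$. If $\delta>0$, and either $\delta$ is not an integer or $k$ is fixed and $\delta>k$, then
\[
(-1)^{\min(k,\lfloor\delta\rfloor)}\,T_{n,k}\pto+\infty .
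\]
In particular, $\sup_{d\geq d_0}P_d(\Psi_n=1)\rightarrow1$ whenever $k\geq1$.
\end{corollary}

\begin{proof}
In these cases the factor multiplying $T_{n,k}$ in Theorem \ref{main} tends to zero, because $\tau_n\asymp N^{\theta_n}$ and $\ell_n=N^{o(1)}$. Lemma \ref{sign} gives the sign of the limit. For the last assertion take $\delta=\frac54$.
\end{proof}

With one lag, every $d>d_0+1$ is rejected with probability tending to one. With $k\rightarrow\infty$, this happens for
\[
d-d_0\in(1,2)\cup(3,4)\cup(5,6)\cup\cdots .
\]
For instance, the augmented test of nonstationarity ($d_0=\frac12$) declares an $I(2)$ series stationary with probability tending to one.

\subsection{A test with the correct size}

The statistic without lags has the wrong null distribution when the errors are autocorrelated, but it never reverses its sign. It can therefore be used to screen out large values of $d$. Define
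\begin{equation}
\Psi_n^*=1\{T_{n,k}<c_\alpha\ \text{ and }\ T_{n,0}\leq n^{1/4}\}, \tag{4.1}
\end{equation}
where the second statistic is computed with $t_0=1$. The principle of excluding higher orders first is that of Dickey and Pantula \cite{DP}. For $k=0$ and $t_0=1$, $\Psi_n^*$ is the $BB$ test. For $\tau>0$ put
\[
\beta(\tau)=P\left(\frac{\tau W(1)^2-\tau^{-1}}{2\big(\int_0^1W^2\big)^{1/2}}<c_\alpha\right).
\]

\begin{theorem}\label{size}
Suppose that $k\rightarrow\infty$ with $k^2/n\rightarrow0$, or that $k$ is fixed and $1/\psi$ is a polynomial of degree at most $k$. Then, for every $K>0$,
\begin{equation}
\sup_{d\geq d_0-K}\left|P_d(\Psi_n^*=1)-\beta\left(\Big(\frac n{k+1}\Big)^{d-d_0}\right)\right|\rightarrow0. \tag{4.2}
\end{equation}
Consequently:
\begin{enumerate}
\item $\sup_{d\geq d_0}P_d(\Psi_n^*=1)\rightarrow\alpha$ and $P_{d_0}(\Psi_n^*=1)\rightarrow\alpha$;
\item if $(d_0-d_n)\log(n/(k+1))\rightarrow c\in\mathbb R$, then $P_{d_n}(\Psi_n^*=1)\rightarrow\beta(e^{-c})$;
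\item for bounded $d_n$, $P_{d_n}(\Psi_n^*=1)\rightarrow1$ if and only if $(d_0-d_n)\log n\rightarrow+\infty$.
\end{enumerate}
For $\Psi_n$, the approximation (4.2) holds uniformly on compact subsets of $d<d_0+1$.
\end{theorem}

\begin{proof}
The variable in the definition of $\beta(\tau)$ has no atom. Indeed, given the Brownian bridge of $W$, it can equal a prescribed value only if $W(1)$ is a root of a quartic with leading coefficient $\tau^2$. The variable also increases with $\tau$. So $\beta$ is continuous and nonincreasing, with $\beta(0+)=1$, $\beta(1)=\alpha$ and $\beta(\infty)=0$. Since $c_\alpha<0$, we have $\beta(\tau)\leq P(|W(1)|<1/\tau)<1$. Statements 1--3 therefore follow from (4.2).

To prove (4.2) it suffices to show that the difference tends to zero along subsequences on which $\delta_n\rightarrow\delta\in[-K,\infty]$ and $(n/(k+1))^{\delta_n}\rightarrow\tau\in[0,\infty]$.

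If $\delta<0$, then $\tau=0$, and both statistics in (4.1) tend to $-\infty$ by Corollary \ref{alt}.

If $\delta=0$, then $m=0$ and $\tau_n\rightarrow\tau$. For $k\rightarrow\infty$ this follows from (3.2). For fixed $k$ it holds because $\phi_k\rightarrow1/\psi$ and $\sigma_k\rightarrow1$ as $\theta_n\rightarrow0$. By (3.5), $P(T_{n,k}<c_\alpha)\rightarrow\beta(\tau)$. By (3.5) with no lags, $T_{n,0}=O_p(n^{|\delta_n|})=o_p(n^{1/4})$.

If $\delta>0$, then $\tau=\infty$. For $0<\delta<1$, $T_{n,k}\pto+\infty$ by Corollary \ref{alt}. For $1\leq\delta<\infty$, $n^{-1/4}T_{n,0}\pto+\infty$ by (3.9). For $\delta=\infty$, $P(T_{n,0}\leq n^{1/4})\rightarrow0$ by Appendix 2. In each case the rejection probability tends to zero.

The screen was needed only for $\delta\geq1$, which gives the assertion on $\Psi_n$.
\end{proof}

\section{Concluding remarks}

With autocorrelated errors, the hypothesis $d\geq d_0$ can still be tested with the ordinary Dickey-Fuller table and without estimating $d$. One computes the $t$-ratio of $\Delta^{d_0-1}y_t$ with and without lags and applies (4.1). The second statistic has no effect on the limiting power, and it brings the limiting size down from one to $\alpha$.

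The results have the following limits. They are asymptotic, and we have not studied the finite-sample choice of the threshold $n^{1/4}$. Deterministic terms, data-dependent lags and lags of order $n^{1/2}$ or more are not covered. Finally, Theorem \ref{size} shows that the test resolves $d$ only to order $1/\log n$. In a correctly specified parametric model, the tests of \cite{Ro,Ta} detect departures of order $n^{-1/2}$.

\section*{Appendix 1: Proof of Theorem \ref{main}}

We write $\vartheta=\theta_n$. Constants $C$ do not depend on $n$ or $q$. Let $\mathcal P_q$ be the space of polynomials of degree at most $q$. For series $w,w'$ put
\[
\ip w{w'}=\sum_{t=t_0}^nw_tw_t',\qquad\|w\|^2=\ip ww,\qquad[w]=w_n-w_{t_0-1}.
\]
We abbreviate $P(L)w$ to $Pw$. Summation by parts gives
\begin{equation}
\ip{Lw}{\Delta w'}=[ww']-\ip{\Delta w}{w'},\qquad2\ip{Lw}{\Delta w}=[w^2]-\|\Delta w\|^2. \tag{A1}
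\end{equation}
With four moments, the variance of a quadratic form in the $u_t$ is at most $C$ times the squared Hilbert-Schmidt norm of its matrix. So if $w,w'$ are linear in the $u_t$, with covariance matrices $\Sigma,\Sigma'$ on $t_0,\dots,n$, then
\begin{equation}
\var\ip w{w'}\leq C\tr(\Sigma\Sigma'). \tag{A2}
\end{equation}
The covariance matrices of $v$ are bounded by $CI$. For a power series $\bar g$ and $g=\psi\bar g$,
\begin{equation}
\bar g(L)v_t=\sum_{l<t}g_lu_{t-l}+\bar g(L)\widetilde v_t,\qquad\widetilde v_t=\sum_{j\geq t}\psi_ju_{t-j}. \tag{A3}
\end{equation}
The two terms are independent, and $\sum_{t\geq1}(E\widetilde v_t^2)^{1/2}\leq\sum j|\psi_j|<\infty$. We also use $|\pi_l(a)|\leq C(l+1)^{a-1}$, locally uniformly in $a\in\mathbb R$, and $\pi_l(a)\sim l^{a-1}/\Gamma(a)$, locally uniformly in $a>0$.

Finally, with $\nu=\lfloor q/2\rfloor+1$, define
\[
A(z)=\Big(\frac{1+z+\dots+z^{\nu-1}}\nu\Big)^2,\qquad P^\flat(z)=\frac{P(z)-P(1)A(z)}{1-z}.
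\]
Then $A\in\mathcal P_q$, its coefficients lie in $[0,2/h]$ and sum to one, and $|A(e^{i\lambda})|\leq C(1+h|\lambda|)^{-2}$ for $|\lambda|\leq\pi$. If $P\in\mathcal P_q$, then $P^\flat\in\mathcal P_{q-1}$, where $\mathcal P_{-1}=\{0\}$.

\subsection*{Three lemmas}

Estimates like (a) and (b) below are familiar in the theory of orthogonal polynomials; for (a) see \cite{MT}. We prove them because we need uniformity in $\vartheta$.

\begin{lemma}\label{poly}
The following hold uniformly for $\vartheta$ in compact subsets of $(-\infty,\frac12)$, $q\geq0$, $|\lambda|\leq\pi$ and $P\in\mathcal P_q$ with complex coefficients.

(a) $|P(e^{i\lambda})|^2\leq Ch(|\lambda|+1/h)^{2\vartheta}|P|_F^2$.

(b) $1\leq\sigma_q^2\leq1+C/h$, $|\phi_q(e^{i\lambda})|\leq C(|\lambda|+1/h)^\vartheta$ and $\phi_q(1)\asymp h^{-\vartheta}$. As $q\rightarrow\infty$,
\[
\psi(1)\phi_q(1)\sim q^{-\vartheta}\,\Gamma(1-\vartheta)/\Gamma(1-2\vartheta).
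\]

(c) If $\vartheta\geq-\frac34$, then $|A|_F\leq Ch^{\vartheta-1/2}$, $|P^\flat|_F\leq Ch|P|_F$ and $|\phi_q^\flat|_F\leq Ch^{1/2}$.
\end{lemma}

\begin{proof}
(a) Reflecting zeros across the unit circle preserves $|P|$ on the circle, so we may assume that $P$ has no zero in the open disc. Let $r=h/(h+1)$ and $|z|=1$. For $|\zeta|\geq1$,
\[
|rz-\zeta|^2-r|z-\zeta|^2=(1-r)(|\zeta|^2-r)\geq0 .
\]
Hence $|P(z)|^2\leq r^{-q}|P(rz)|^2\leq3|P(rz)|^2$. By Cauchy-Schwarz, every power series $g$ satisfies
\begin{equation}
|g(rz)|^2\leq(h+1)\sum|g_l|^2. \tag{A4}
\end{equation}
Apply this to $g=PF$ and use $|F(re^{i\lambda})|\asymp(|\lambda|+1/h)^{-\vartheta}$.

(b) A superscript $\circ$ refers to $\psi=1$. In that case the partial autocorrelations are $\vartheta/(j-\vartheta)$ for $|\vartheta|<\frac12$ (Hosking \cite{Ho}), and so for all $\vartheta<\frac12$ by analyticity. The Durbin-Levinson recursion and Kolmogorov's formula $\sigma^\circ_q\rightarrow1$ give
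\begin{align*}
\phi_q^\circ(1)&=\prod_{j=1}^q\frac{j-2\vartheta}{j-\vartheta}\sim\frac{\Gamma(1-\vartheta)}{\Gamma(1-2\vartheta)}q^{-\vartheta},\\
(\sigma_q^\circ)^2&=\prod_{j>q}\Big(1-\frac{\vartheta^2}{(j-\vartheta)^2}\Big)^{-1}=1+\frac{\vartheta^2}q+O(q^{-2}).
\end{align*}
By Wiener's lemma, the coefficients of $1/\psi$ satisfy the same summability condition as those of $\psi$. So the Taylor polynomials $\psi^{[l]}$ and $(1/\psi)^{[l]}$ of degree $l$ have uniform error $o(1/l)$ on the circle. Choose $l=o(q)$ so large that this error is $o(1/q)$.

Use $\widetilde\phi=(1/\psi)^{[l]}\phi_{q-l}^\circ$ as a competitor for $\phi_q$, and $\psi^{[l]}\phi_q$ as a competitor for $\phi^\circ_{q+l}$. This gives
\[
(1-o(1/q))(\sigma^\circ_{q+l})^2\leq\sigma_q^2\leq|\widetilde\phi|_F^2\leq(1+o(1/q))(\sigma^\circ_{q-l})^2 .
\]
Both ends equal $1+\vartheta^2/q+o(1/q)$. By orthogonality, $|\widetilde\phi-\phi_q|_F^2=|\widetilde\phi|_F^2-\sigma_q^2=o(1/q)$. Then (a) gives $\widetilde\phi(1)-\phi_q(1)=o(q^{-\vartheta})$.

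This proves the claims on $\sigma_q$ and $\phi_q(1)$ for large $q$; note that $\sigma_q\geq(\phi_qF)(0)=1$. For bounded $q$ they follow from continuity in $\vartheta$ and the standard fact that $\phi_q$ has no zero in the closed disc. Finally, the coefficients of $\phi_qF-1$ have sum of squares $\sigma_q^2-1\leq C/h$. So $|(\phi_qF)(rz)|\leq C$ by (A4), and we pass from $rz$ to $z$ as in (a).

(c) The first bound follows by integrating $(1+h|\lambda|)^{-4}|\lambda|^{-2\vartheta}$. By (a), the arc $|\lambda|\leq\epsilon/h$ contributes at most $C\epsilon^{1-2\vartheta}|P^\flat|_F^2$ to $|P^\flat|_F^2$. Fix $\epsilon$ so that this is at most half of the total. Then
\[
|P^\flat|_F^2\leq C\int_{\epsilon/h<|\lambda|\leq\pi}\lambda^{-2}|PF|^2d\lambda+Ch^2|P(1)|^2|A|_F^2 .
\]
By (a), both terms are at most $Ch^2|P|_F^2$. For $P=\phi_q$, (b) shows that $|\phi_qF|\leq C$ on the range of integration and that both terms are at most $Ch$.
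\end{proof}

Let $\widehat\phi$ minimize $\|P\eta\|$ over $P\in\mathcal P_q$ with $P(0)=1$. The next lemma plays the role of Berk's \cite{Be} bounds for long autoregressions; see Poskitt \cite{Po} for stationary fractional processes. Errors are measured in the norm $|\cdot|_F$, so the spectral density need not be bounded above or below.

\begin{lemma}\label{gram}
Assume (3.1) and $\theta<\frac12$.

(a) $|P\eta_t|\leq|P|_F\,\zeta_t$ for all $P\in\mathcal P_q$ and $t\leq n$, where $E\zeta_t^2\leq Ch$.

(b) $\sup_{0\neq P\in\mathcal P_q}\big|\,\|P\eta\|^2/(n|P|_F^2)-1\big|\pto0$.

(c) $|\widehat\phi-\phi_q|_F=o_p(h^{-1/2})$.
\end{lemma}

\begin{proof}
Take a real orthonormal basis $P_0,\dots,P_q$ for $|\cdot|_F$ with $P_0=\phi_q/\sigma_q$ and $P_i(0)=0$ for $i\geq1$. Let $\widehat G_{ij}=n^{-1}\ip{P_i\eta}{P_j\eta}$. Let $\mathcal T(f)$ be the $n\times n$ Toeplitz matrix with symbol $f$. Since $v$ has bounded covariance matrices and $|\psi|$ is bounded below, the covariance matrix of $(P_i\eta_t)_{t=1}^n$ is at most $C\mathcal T(|P_iF|^2)$ in the positive semidefinite order. This gives (a), with $\zeta_t^2=\sum_i(P_i\eta_t)^2$.

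We shall prove that
\begin{equation}
\|\widehat G-I\|_{op}\pto0,\qquad h\sum_{j\geq1}\widehat G_{0j}^2\pto0. \tag{A5}
\end{equation}
The first statement is (b). By the normal equations, the coordinates of $\widehat\phi-\phi_q$ on $P_1,\dots,P_q$ are $-\sigma_q\{(\widehat G_{ij})_{i,j\geq1}\}^{-1}(\widehat G_{j0})_{j\geq1}$. So (A5) also gives (c).

\emph{Variances.} By Lemma \ref{poly}, both $\sum_i|P_iF|^2$ and $h|P_0F|^2$ are at most $Cf$, where
\[
f(\lambda)=h\{1+1/(h|\lambda|)\}^{2\vartheta}.
\]
On $|\lambda|>\epsilon/h$ we have $f\leq C_\epsilon h$. The integral of $f$ over the remaining arc is at most $C\epsilon^{1-2\vartheta}$. Hence
\[
\|\mathcal T(f)\|_{HS}\leq C_\epsilon h\sqrt n+Cn\epsilon^{1-2\vartheta}.
\]
Since $h=o(\sqrt n)$ and $\epsilon$ is arbitrary, $\|\mathcal T(f)\|_{HS}=o(n)$. By (A2),
\[
\sum_{i,j}\var\widehat G_{ij}+h\sum_j\var\widehat G_{0j}\leq Cn^{-2}\|\mathcal T(f)\|_{HS}^2\rightarrow0 .
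\]

\emph{Means.} Let $|P|_F=1$, $\bar g=P(z)(1-z)^{-\vartheta}$ and $g=PF$. By (A3) and Minkowski's inequality, uniformly in $P$,
\[
n^{-1}E\|P\eta\|^2=1-\sum_l\mu_lg_l^2+O(n^{-1}),\qquad\mu_l=\min\{1,\max(l,t_0-1)/n\}.
\]
So $E\widehat G=I-M+O(n^{-1})$ in operator norm, where $M$ is the positive semidefinite matrix of the form $\sum\mu_lg_l^2$. We have $M_{00}\leq\mu_0+1-\sigma_q^{-2}\leq C/h$, and therefore
\[
h\sum_jM_{0j}^2\leq hM_{00}\|M\|_{op}\leq C\|M\|_{op}.
\]
It remains to show that $\|M\|_{op}\rightarrow0$. This holds if $\sum_{l>\epsilon n}g_l^2\rightarrow0$ uniformly in $P$, for each $\epsilon>0$. Since $\sum|\psi_j|<\infty$ and $\sum\bar g_l^2\leq C$, it suffices to prove this for $\bar g$.

If $\vartheta\leq0$, Lemma \ref{poly}(a) gives, for large $n$,
\[
\sum_{l>\epsilon n}\bar g_l^2\leq\sup_{|z|=1}|P(z)|^2\sum_{l>\epsilon n/2}\pi_l(\vartheta)^2\leq C_\epsilon N^{2\vartheta-1}.
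\]
If $\vartheta>0$, write $P=P(1)+(1-z)Q$. Bernstein's inequality and Lemma \ref{poly}(a) give $\sup|Q|\leq q\sup|P|\leq Ch^{3/2}$ on the circle. Treating the two terms as before, we obtain the bound $C_\epsilon(N^{2\vartheta-1}+h^3n^{2\vartheta-3})$. Both bounds tend to zero.
\end{proof}

Write $e=\widehat\phi\eta$. Lemmas \ref{poly} and \ref{gram} give
\begin{equation}
\frac{\widehat\phi(1)}{\phi_q(1)}\pto1,\qquad\frac{\|e\|^2}{n\sigma_q^2}\pto1,\qquad\text{and, if }\theta\geq-\tfrac12,\quad|\widehat\phi^\flat|_F=O_p(h^{1/2}). \tag{A6}
\end{equation}
For $A=1$ and a fixed order, results of the following kind are in \cite{MR} and \cite{DK}.

\begin{lemma}\label{lim}
Let $a_n\rightarrow a\geq\frac12$, $w=A(L)\Delta^{-a_n}v$ and $s=\psi(1)n^{a_n-1/2}$.

(a) If $a>\frac12$, then $\max_{t\leq n}Ew_t^2\leq Cs^2$ and $w_{\lceil n\cdot\rceil}/s\Rightarrow W_a$ in $L^2[0,1]$. Also $w_{t_n}/s\Rightarrow W_a(r)$ if $t_n\leq n$ and $t_n/n\rightarrow r$. These limits hold jointly for finitely many sequences $a_n$ and $t_n$, and jointly with the same limits for $Lw$.

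(b) If $a=\frac12$, let $\ell=\pi^{-1}\int_{1/N}^1r^{2a_n-2}dr$. Then $\ell=N^{o(1)}$ and $1+N^{1-2a_n}=o(\ell)$. Moreover $\max_{t\leq n}Ew_t^2\leq Cs^2\ell$, and both $\|w\|^2$ and $\|Lw\|^2$ equal $ns^2\ell(1+o_p(1))$.
\end{lemma}

\begin{proof}
Let $\bar g=A(z)(1-z)^{-a_n}$ and $g=\psi\bar g$. The properties of $A$ give $0\leq\bar g_l\leq C(l+h)^{a_n-1}$, and $\bar g_l\sim l^{a_n-1}/\Gamma(a)$ as $n\rightarrow\infty$ and $l/h\rightarrow\infty$. Since $l+h\leq(l-j+h)(1+j)$ for $0\leq j\leq l$, dominated convergence yields
\begin{equation}
|g_l|\leq C(l+h)^{a_n-1},\qquad g_l\sim\psi(1)l^{a_n-1}/\Gamma(a)\quad(n,\ l/h\rightarrow\infty). \tag{A7}
\end{equation}
The last term of (A3) has mean square at most $C(h^{2a_n-2}+n^{2a_n-2})$, uniformly in $t\leq n$. This is $o(s^2)$ in case (a). It is $o(s^2\ell)$ in case (b), by the properties of $\ell$ proved below. We may therefore discard this term.

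(a) By (A7), the kernel $n^{1-a_n}g_{\lfloor nr\rfloor}/\psi(1)$ converges to $r^{a-1}/\Gamma(a)$ in $L^2[0,1]$. This gives the moment bound. Replace both kernels by a $C^1$ function within $\epsilon$ of the limit in $L^2$. This changes $w_t/s$ and $W_a(r)$ by at most $\epsilon+o(1)$ in root mean square, uniformly in $t$ and $r$. For a $C^1$ kernel, joint weak convergence in the uniform norm follows from summation by parts and Donsker's theorem. Now let $\epsilon\rightarrow0$.

(b) Clearly $\ell=N^{o(1)}$. By Fatou's lemma, both $\ell$ and $N^{2a_n-1}\ell=\pi^{-1}\int_1^Nr^{2a_n-2}dr$ tend to infinity. So for each fixed $K$, the ranges $[h,Kh]$ and $[n/K,n]$ contribute a negligible part of
\[
s^2\ell=\frac{\psi(1)^2}\pi\int_h^nr^{2a_n-2}dr .
\]
By (A7), $Ew_t^2\leq Cs^2\ell$ for $t\leq n$, and $Ew_t^2\sim s^2\ell$ uniformly for $n/K\leq t\leq n$. Thus $E\|w\|^2\sim ns^2\ell$. The covariance matrix $\Sigma$ of $w$ satisfies $\|\Sigma\|_{op}\leq C(\sum_{l<n}\bar g_l)^2\leq Cns^2$. By (A2),
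\[
\var\|w\|^2\leq C\|\Sigma\|_{op}\tr\Sigma=o\big((ns^2\ell)^2\big).
\]
The same argument applies to $Lw$.
\end{proof}

\subsection*{Part 1: $\delta<-\frac12$}

Here $\eta=x$ and $q=k+1$, and (2.3) is a reparametrization of the autoregression of order $q$. So $\widehat\rho_n=-\widehat\phi(1)$ and $n\widehat\sigma^2=\|e\|^2$. The squared standard error of $\widehat\rho_n$ is
\[
\widehat\sigma^2\sup\{P(1)^2/\|Px\|^2:0\neq P\in\mathcal P_q,\ P(0)=0\}.
\]
The polynomials $z^{j+1}\phi_j(1/z)/\sigma_j$, $0\leq j<q$, form an orthonormal basis of this subspace for $|\cdot|_F$. By Lemma \ref{gram}(b), the supremum is $(1+o_p(1))n^{-1}\sum_{j<q}\gamma_j^2$. With (A6) this proves (3.4). By Lemma \ref{poly}(b), $\sum_{j<q}\gamma_j^2/\gamma_q^2$ is of exact order $q$, and it is asymptotic to $q/(1-2\theta)$ if $q\rightarrow\infty$. Finally, $1-2\theta=-1-2\delta$.

\subsection*{Reduction to $m+1$ regressors when $m\geq0$}

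For $0\leq i\leq m$ put
\[
\xi^{(i)}=A(L)\Delta^ix,\qquad\xi=\xi^{(m)},\qquad s_i=\psi(1)n^{\delta_n-i+1/2}.
\]
Then $\Delta\xi^{(i)}=\xi^{(i+1)}$ for $i<m$, and $\Delta\xi=A\eta$. Let $\mathcal Z$ be the span of $L\eta,\dots,L^q\eta$, and let $\Pi$ be the orthogonal projection on $\mathcal Z$. Thus $e=(I-\Pi)\eta$.

The regressors in (2.3) span $\{LPx:P\in\mathcal P_k\}$, and the coefficient of $x_{t-1}$ in $LPx$ is $P(1)$. The polynomials
\[
A(z)(1-z)^i\quad(0\leq i\leq m),\qquad z^j(1-z)^{m+1}\quad(0\leq j<q)
\]
form a basis of $\mathcal P_k$. The first equals one at $z=1$ and the others vanish there. Moreover $\Delta x-\eta=LPx$ for some $P\in\mathcal P_k$ with $P(1)=0$. Hence $\widehat\rho_n$ and $T_{n,k}$ are the coefficient and the $t$-ratio of $L\xi^{(0)}$ in the regression of $\eta$ on $L\xi^{(0)},\dots,L\xi^{(m)}$ and $\mathcal Z$.

Let $\varsigma=\sigma_q$ in Parts 2 and 3, and $\varsigma=s_m/\sqrt n$ in Part 4. Define
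\[
\widehat H_{ij}=\frac{\ip{L\xi^{(i)}}{(I-\Pi)L\xi^{(j)}}}{ns_is_j},\qquad\widehat b_i=\frac{\ip{L\xi^{(i)}}e}{\varsigma\sqrt n\,s_i},\qquad\kappa=\widehat H^{-1}\widehat b .
\]
Partitioned regression gives
\begin{equation}
\widehat\rho_n=\frac{\varsigma\kappa_0}{\sqrt n\,s_0},\qquad T_{n,k}=\frac{\varsigma\kappa_0}{\widehat\sigma\{(\widehat H^{-1})_{00}\}^{1/2}},\qquad n\widehat\sigma^2=\|e\|^2-\varsigma^2\,\widehat b'\kappa. \tag{A8}
\end{equation}
In Parts 2 and 3 the first equality says that $R_n=\kappa_0$.

Let $b^{(p)}$ be the last column of $B_p$. The other columns of $B_p$ are columns $1,\dots,p$ of $H_p$. Also, deleting row $p$ and column $0$ of $H_p$ leaves $B_{p-1}$. Cramer's rule therefore gives
\begin{equation}
(H_p^{-1}b^{(p)})_0=(-1)^pU_p,\qquad\tfrac12(H_p^{-1})_{0p}=(-1)^pV_p. \tag{A9}
\end{equation}
Finally, put $J_i=\ip{L\xi^{(i)}}{\Delta\xi}$. By (A1),
\begin{equation}
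J_i=[\xi^{(i)}\xi]-\ip{\xi^{(i+1)}}\xi\quad(i<m),\qquad2J_m=[\xi^2]-\|A\eta\|^2. \tag{A10}
\end{equation}

\subsection*{Estimates common to Parts 2 and 3}

Let $\ell=1$ in Part 2 and $\ell=\ell_n$ in Part 3. By Lemma \ref{lim}, uniformly in $t\leq n$, the root mean square of $\xi_t^{(i)}$ is $O(s_i)$ for $i<m$ and $O(s_m\sqrt\ell)$ for $i=m$. By Lemmas \ref{poly}(c) and \ref{gram}(b), $\|A\eta\|=O_p(\sqrt n\,h^{\vartheta-1/2})$. So
\[
J_i=O_p\big(s_is_m\ell+1_{\{i=m\}}nh^{2\vartheta-1}\big).
\]
For $P\in\mathcal P_q$ we have $P\eta=\Delta\{P(1)\xi+P^\flat\eta\}$. By (A1) and Lemma \ref{gram}(a),(b),
\begin{align}
\ip{L\xi^{(i)}}{P\eta}-P(1)J_i&=[\xi^{(i)}\cdot P^\flat\eta]-\ip{\Delta\xi^{(i)}}{P^\flat\eta}\nonumber\\
&=|P^\flat|_F\;O_p\big(s_i\sqrt{h\ell}+1_{\{i=m\}}nh^{\vartheta-1/2}\big), \tag{A11}
\end{align}
uniformly in $P$.

\emph{The projection on the lags.} If $|P|_F=1$, then $|P(1)|\leq Ch^{1/2-\vartheta}$, $|P^\flat|_F\leq Ch$ and $\|P\eta\|^2=n(1+o_p(1))$ uniformly. Taking the supremum over such $P$ in (A11) gives
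\begin{equation}
\frac{\|\Pi L\xi^{(i)}\|}{\sqrt n\,s_i}=O_p\big(\ell N^{\vartheta-1/2}+\ell h^{3/2}n^{-1}+1_{\{i=m\}}N^{-\vartheta-1/2}\big). \tag{A12}
\end{equation}
The first two terms are $O(n^{-c})$ for some $c>0$. The third is $o(\sqrt\ell)$: in Part 2 because $\theta>-\frac12$, and in Part 3 by Lemma \ref{lim}(b) with $a_n=1+\vartheta$. Therefore omitting $\Pi$ changes $\widehat H_{mm}$ by $o_p(\ell)$ and every other entry of $\widehat H$ by $o_p(1)$.

\emph{The vector $\widehat b$.} Let $\widehat\tau=\widehat\phi(1)s_m/(\sigma_q\sqrt n)$. By (A6), $\widehat\tau/\tau_n\pto1$. For $i<m$, take $P=\widehat\phi$ in (A11) and use (A6) and $h=o(\sqrt n)$:
\begin{equation}
\widehat b_i=\widehat\tau\,\frac{J_i}{s_is_m}+o_p(\sqrt\ell). \tag{A13}
\end{equation}
For $i=m$ we use an exact identity. Let $S=\Delta^{-1}e=\widehat\phi(1)\xi+\widehat\phi^\flat\eta$. The series $L\widehat\phi^\flat\eta$ lies in $\mathcal Z$, so it is orthogonal to $e$. Hence
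\[
\widehat\phi(1)\ip{L\xi}e=\ip{LS}{\Delta S}=\tfrac12\big([S^2]-\|e\|^2\big).
\]
Without lags this is the classical identity used in \cite{Ph,So,BB}. At $t=n$ and $t=t_0-1$, Lemma \ref{gram}(a) and (A6) give $\widehat\phi^\flat\eta_t=O_p(h)=o_p(\sqrt n)$. So $S_t/(\sigma_q\sqrt n)=\widehat\tau\xi_t/s_m+o_p(1)$ at these two times. Using (A6) again,
\begin{equation}
\widehat b_m=\widehat\tau\,\frac{[\xi^2]}{2s_m^2}-\frac1{2\tau_n}+o_p\big(\tau_n^{-1}+\sqrt\ell\big). \tag{A14}
\end{equation}

\subsection*{Part 2: $|\theta|<\frac12$}

Lemma \ref{lim}(a) applies to all the $\xi^{(i)}$. Let $\iota=(0,\dots,0,1)'$. By (A10) and (A12)--(A14), jointly,
\[
\widehat H\Rightarrow H_m,\qquad\frac{\widehat b}{\tau_n+\tau_n^{-1}}\Rightarrow\omega b^{(m)}-\frac{1-\omega}2\,\iota .
\]
Since $H_m$ is invertible, $\widehat b'\kappa=O_p(N^{2|\vartheta|})=o_p(n)$. So $\widehat\sigma/\sigma_q\pto1$, and (3.5) follows from (A8) and (A9).

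\subsection*{Part 3: $\theta=-\frac12$}

Now $\tau_n=N^{-1/2+o(1)}$ and $\ell=N^{o(1)}\rightarrow\infty$. By (A13), (A14), (A12) and Lemma \ref{lim}(b),
\[
2\tau_n\widehat b_m\pto-1,\qquad\tau_n\ell\,\widehat b_i\pto0\quad(i<m),\qquad\widehat H_{mm}/\ell\pto1 .
\]
If $m=0$, this gives $2\tau_n\ell\kappa_0\pto-1$ and $\ell(\widehat H^{-1})_{00}\pto1$.

Suppose $m\geq1$, and let $*$ denote the block of indices $0,\dots,m-1$. Put $w=L\xi^{(m-1)}$, so that $L\xi=\Delta w$. By (A1),
\begin{align*}
\ip{L\xi^{(i)}}{L\xi}&=[\xi^{(i)}w]-\ip{\xi^{(i+1)}}w\qquad(i<m-1),\\
2\ip w{L\xi}&=[w^2]+\|L\xi\|^2 .
\end{align*}
Here $ns_m=s_{m-1}$ and $\|L\xi\|^2/s_{m-1}^2=O_p(\ell/n)$. So Lemma \ref{lim}(a) and (A12) give
\[
(\widehat H_{**},\widehat H_{*m})\Rightarrow(H_{m-1},b^{(m-1)}).
\]
Solving $\widehat H\kappa=\widehat b$ by blocks,
\[
\kappa_m=\frac{\widehat b_m-\widehat H_{m*}\widehat H_{**}^{-1}\widehat b_*}{\widehat H_{mm}-\widehat H_{m*}\widehat H_{**}^{-1}\widehat H_{*m}}=-\frac{1+o_p(1)}{2\tau_n\ell},\qquad\kappa_*=\widehat H_{**}^{-1}(\widehat b_*-\widehat H_{*m}\kappa_m).
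\]
Hence $2\tau_n\ell\kappa_*\Rightarrow H_{m-1}^{-1}b^{(m-1)}$. Since $\widehat H_{mm}\pto\infty$, we have jointly $(\widehat H^{-1})_{00}\Rightarrow D_{m-1}$.

For every $m\geq0$,
\[
\widehat b'\kappa=O_p(\tau_n^{-2}\ell^{-1})=O_p(N\cdot N^{-1-2\vartheta}/\ell)=o_p(N)
\]
by Lemma \ref{lim}(b). So $\widehat\sigma/\sigma_q\pto1$, and (3.6) and (3.7) follow from (A8) and (A9).

\subsection*{Part 4: $\theta\geq\frac12$}

Here $q=0$, $A=1$, $\Pi=0$ and $e=\eta=\Delta\xi$. Thus $\widehat b_i=J_i/(s_is_m)$ and $n^{k+1}\widehat\rho_n=\kappa_0$. Lemma \ref{lim} with $a_n=\vartheta$ gives
\[
\frac{\|\eta\|^2}{\varsigma^2\ell_n}\pto1\quad(\theta=\tfrac12),\qquad\frac{\|\eta\|^2}{\varsigma^2}\Rightarrow\int_0^1X_{k+1}^2\quad(\theta>\tfrac12).
\]
In both cases $\|\eta\|^2=o_p(s_m^2)$. By (A10) and Lemma \ref{lim}(a), jointly with the above, $(\widehat H,\widehat b)\Rightarrow(H_k,b^{(k)})$. So $\kappa_0\Rightarrow(-1)^kU_k$.

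If $\theta=\frac12$, then $n\widehat\sigma^2/(\varsigma^2\ell_n)\pto1$. If $\theta>\frac12$, then $b_i^{(k)}=\int_0^1X_iX_{k+1}$, and $n\widehat\sigma^2/\varsigma^2$ converges to the Schur complement $\det H_{k+1}/\det H_k$. Substituting in (A8) gives (3.8) and (3.9). \rule{0.5em}{0.5em}

\section*{Appendix 2: Orders of integration that tend to infinity}

We show that $P(T_{n,0}\leq n^{1/4})\rightarrow0$ when $\delta_n\rightarrow+\infty$ and $t_0=1$. Let
\[
\varrho=\frac{\ip{Lx}{\Delta x}}{\|Lx\|\,\|\Delta x\|},\qquad\text{so that}\qquad T_{n,0}=\frac{\sqrt n\,\varrho}{\sqrt{1-\varrho^2}}.
\]
It suffices to prove that $P(\varrho>n^{-1/4})\rightarrow1$. Put $a=1+\delta_n$, $p_l=\pi_l(a)$ (zero for $l<0$) and $r=(n-1)/(n+a-2)$. Then $x_t=\sum_{j=1}^tp_{t-j}v_j$ and
\begin{equation}
\frac{p_{l-1}}{p_l}=\frac l{l+a-1}\leq r,\qquad1\leq l<n. \tag{A15}
\end{equation}
Passing to subsequences, we may assume that $r\rightarrow r_*\in[0,1]$.

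\emph{Case $r_*=1$.} Let $b=1/(1-r)$. Then $b\rightarrow\infty$ and $b/n\rightarrow0$. By (A15), $Ex_t^2\leq Cp_{n-1}^2r^{2(n-t)}b$, so $E\|Lx\|^2\leq Cp_{n-1}^2b^2$. The same argument with $a-1$ in place of $a$ gives $E\|\Delta x\|^2\leq Cp_{n-1}^2$, because $\pi_{n-1}(a-1)=p_{n-1}/b$.

Again by (A15), the functions $y\mapsto p_{n-1-\lfloor by\rfloor}/p_{n-1}$ are bounded by $e^{1-y}$ and converge pointwise to $e^{-y}$. They therefore converge in $L^2(0,\infty)$. Approximating by step functions and using the central limit theorem for the partial sums of $v$, we get
\[
x_n/(p_{n-1}\sqrt b)\Rightarrow\mathcal N(0,\psi(1)^2/2).
\]
By (A1), the numerator of $\varrho$ divided by $p_{n-1}^2b$ has an almost surely positive weak limit. The denominator divided by the same quantity is $O_p(1)$. The claim follows.

\emph{Case $0<r_*<1$.} By (A15) and dominated convergence, $(x_{n-i}/p_{n-1})_{i\geq0}$ converges in mean square in the space of square-summable sequences to $(r_*^iY)_{i\geq0}$, where $Y=\sum_{j\geq1}r_*^{j-1}v_j$. For $j\geq1$ the coefficient of $u_j$ in $Y$ is $\psi(r_*)r_*^{j-1}\neq0$. By L\'evy's theorem \cite{Le}, a convergent series of independent variables has no atom if the product of the largest atom masses of its terms is zero. So $Y\neq0$ almost surely. In the limit $\Delta x$ is a positive multiple of $Lx$, and $\varrho\pto1$.

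\emph{Case $r_*=0$.} Since $v$ is ergodic with positive variance, there is almost surely a first index $j\geq1$ with $v_j\neq0$. On the event that this index equals a given $j$, (A15) gives
\[
\max_{j\leq t\leq n}|x_t/p_{t-j}-v_j|\leq\sum_{i\geq1}r^i|v_{j+i}|\pto0 .
\]
So the norms of $Lx$ and $\Delta x$ are asymptotically carried by their last coordinates, and both of these have the sign of $v_j$. Hence $\varrho\pto1$. \rule{0.5em}{0.5em}

\end{document}
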